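\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{How Far Noise Can Lower Prediction-Based Control\\ for Maps with Given Left and Right Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prediction-Based Control $x_{n+1}=(1-\alpha_n)f(x_n)+\alpha_nx_n$ is applied to the class of population maps with one-sided Lipschitz constants $L^-\ge L^+>1$ at the positive equilibrium. Braverman and Rodkina proved that any constant control $\alpha\in(\Psi,1)$, where $\Psi=1-\frac1{L^++1}-\frac1{L^-+1}$, globally stabilizes every such map. We find the exact threshold $\alpha_*$ for the mean of an independent identically distributed control $\alpha_n\in[0,1]$ that does so almost surely. It is a supremum over an explicit three-parameter family of distributions, and it is always less than $\Psi$. The quantity $1-\alpha_*$ is within a factor of $10$ of $\max\{(L^++1)^{-1},(L^-+1)^{-1/2}\}$, so noise replaces the larger constant by its square root and leaves the smaller one unchanged. If $L^-\le\kappa(L^+)^2$, with a small absolute constant $\kappa$, then $\alpha_*$ does not depend on $L^+$ at all. If $L^-=(L^+)^q\to\infty$ with $q>2$, then $(1-\alpha_*)/(1-\Psi)\to e^{1/(q-1)}$. Symmetric noise can gain at most a bounded factor over $1-\Psi$.
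\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let a population evolve according to $x_{n+1}=f(x_n)$, $x_0>0$, where the continuous map $f$ lies above the diagonal on $(0,K)$ and below it on $(K,\infty)$. The equilibrium $K$ may be unstable and the dynamics chaotic. Prediction-Based Control (PBC), which originates in \cite{uy99}, replaces this equation by
\begin{equation}
\label{eq:PBC}
x_{n+1}=(1-\alpha_n)f(x_n)+\alpha_nx_n,\qquad x_0>0,\quad \alpha_n\in[0,1].
\end{equation}
Global stabilization by constant control was studied in \cite{FL2010,BL2012}, and by random control in \cite{BKR2016,BKR2020,BR}.

Population maps are usually much steeper on one side of $K$ than on the other. Braverman and Rodkina \cite{BR} took advantage of this by using separate Lipschitz-type constants, $L^-$ to the left of $K$ and $L^+\le L^-$ to the right. By \cite[Proposition 1]{BR}, a constant control $\alpha<1$ stabilizes every map with these constants as soon as
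\begin{equation}
\label{def:Psi}
\alpha>\Psi:=1-\frac1{L^++1}-\frac1{L^-+1}.
\end{equation}
They also showed that noise can lower the average control \cite[Theorems 2--5]{BR}. Those theorems use further information on $f$, such as a local stability threshold, lower bounds for the slopes at $K$, or the value of $f'(K)$. Among the questions left open in \cite{BR} is the role of non-symmetric noise.

We ask how far noise can improve \eqref{def:Psi} when only $L^-$ and $L^+$ are known. For a single smooth map the corresponding linearized problem is degenerate: an atom of any mass at the control value that annihilates the derivative at $K$ makes the Lyapunov exponent equal to $-\infty$. For the whole class there is a nontrivial threshold $\alpha_*=\alpha_*(L^-,L^+)$, and our main result, Theorem~\ref{thm:main}, determines it. An independent identically distributed (i.i.d.) control with mean $\alpha<1$ that stabilizes every map of the class almost surely (a.s.) exists if and only if $\alpha>\alpha_*$. The threshold satisfies
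\begin{equation}
\label{est:order}
1\le \frac{1-\alpha_*}{\max\left\{(L^++1)^{-1},\,(L^-+1)^{-1/2}\right\}}\le 10 .
\end{equation}
The two constants enter \eqref{def:Psi} in the same way, but under noise they play different roles, and the behaviour changes when $L^-$ is of order $(L^+)^2$. For $L^-=(L^+)^q$ and $L^+\to\infty$, we obtain
\begin{equation}
\label{est:gain}
\frac{1-\alpha_*}{1-\Psi}\sim
\begin{cases}
(1.810\ldots)\,(L^+)^{1-q/2}, & 1<q<2,\\
e^{1/(q-1)}, & q>2.
\end{cases}
\end{equation}
In the first regime, once $L^+$ is large enough, $\alpha_*$ is exactly independent of $L^+$, although this is the constant that dominates \eqref{def:Psi}.

The closest work outside population dynamics concerns random step sizes. Equation \eqref{eq:PBC} is a Krasnoselskii--Mann iteration with steps $h_n=1-\alpha_n$. For $L$-Lipschitz interval maps, the deterministic step bounds $1/(L+1)$ and $2/(L+1)$ go back to \cite{Hillam,BB}. Altschuler and Parrilo \cite{AP} proved that arcsine-distributed inverse steps accelerate gradient descent on separable smooth strongly convex functions; see \cite{Kalousek} for the quadratic case and \cite{APsurvey} for a survey. We use two of their ideas. A martingale argument handles a slope that depends on the state, and a good distribution equalizes the logarithmic growth rate over the slopes. Their arcsine distribution on $[1,L^-+1]$ has mean step $(L^-+1)^{-1/2}$, so the attainability of this term in \eqref{est:order} is essentially due to them.

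That theory does not distinguish the two sides of the equilibrium. With two constants, the logarithmic potential of the noise is coupled to the probability of jumping over $K$, with opposite signs on the two sides. The resulting extremal distributions have an atom at zero control and a density on at most two intervals, with exponents $\frac12\pm\theta$ in place of the arcsine exponent $\frac12$. For $\theta=0$, measures of this form are familiar from the theory of incomplete polynomials \cite{ST}. We prove that no other distribution does better by constructing a dual measure. As far as we know, neither the threshold nor the transition in \eqref{est:gain} has been obtained before.

Section~\ref{sec:assume} lists the assumptions and introduces the family of distributions. Section~\ref{sec:det} treats non-random variable control. Section~\ref{sec:noise} contains a stabilization criterion and the formula for $\alpha_*$, and Section~\ref{sec:size} describes how $\alpha_*$ depends on $L^\pm$. Examples and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. The proofs are collected in the Appendix.

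\section{Assumptions and Auxiliary Statements}
\label{sec:assume}

\subsection{Assumptions on the noise and on $f$}

Throughout, $L^-\ge L^+>1$ and
\[
m:=L^++1,\qquad M:=L^-+1,\qquad\text{so that}\quad 2<m\le M,\quad 1-\Psi=\frac1m+\frac1M .
\]

\begin{assumption}
\label{as:noise}
The controls $\alpha_n$ are i.i.d.\ random variables with values in $[0,1]$.
\end{assumption}

We call $\E\alpha_n$ the \emph{average control}, put $h_n:=1-\alpha_n$, and write $h$ for a random variable distributed as $h_n$.

\begin{assumption}
\label{as:f}
The map $f:[0,\infty)\to[0,\infty)$ is continuous, $f(0)=0$, and there is $K>0$ such that $f(x)>x$ on $(0,K)$ and $0<f(x)<x$ on $(K,\infty)$.
\end{assumption}

\begin{assumption}
\label{as:L}
The map $f$ satisfies Assumption~\ref{as:f} and, with $f_{\max}:=\max_{[0,K]}f$,
\begin{equation}
\label{cond:L}
f(x)-K\le L^-(K-x),\quad 0<x<K;\qquad K-f(x)\le L^+(x-K),\quad K<x\le f_{\max}.
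\end{equation}
\end{assumption}

This is the class of \cite[Assumption 3]{BR}, except that $K$ is not required to be unstable. Adding this requirement does not change the threshold, see Remark~\ref{rem:unstable}. A control satisfying Assumption~\ref{as:noise} is called \emph{universal} if, for each $f$ satisfying Assumption~\ref{as:L} and each $x_0>0$, the solution of \eqref{eq:PBC} tends to $K$ a.s.

Under Assumption~\ref{as:f}, set $\overline x:=\max\{x_0,f_{\max}\}$ and $\underline x:=\min\{x_0,\min_{[K,\overline x]}f\}>0$. Then $f$ maps $I(x_0):=[\underline x,\overline x]$ into itself, so the solution stays in $I(x_0)$. For $x_n\ne K$, equation \eqref{eq:PBC} reads
\begin{equation}
\label{eq:mu}
x_{n+1}-K=\bigl(1-h_n\mu(x_n)\bigr)(x_n-K),\qquad \mu(x):=\frac{f(x)-x}{K-x}>0.
\end{equation}
Condition \eqref{cond:L} says that $\mu\le M$ on $(0,K)$ and $\mu\le m$ on $(K,f_{\max}]$.

\subsection{Auxiliary functions and a family of distributions}

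For $c\in\mathbb R$, let $\rho_c(w):=1-w$ if $0\le w\le1$, and $\rho_c(w):=e^c(w-1)$ if $w>1$. For $\mu\ge0$, define
\[
U(\mu):=\E\ln|1-h\mu|,\qquad F(\mu):=\PP\{h\mu>1\},\qquad D_c(\mu):=\E\ln\rho_c(h\mu)=U(\mu)+cF(\mu).
\]
The value $-\infty$ is allowed. By \eqref{eq:mu}, $U$ is the mean change of $\ln|x_n-K|$ in one step, and $F$ is the probability of jumping over $K$.

A \emph{triple} $(\theta,a,b)$ consists of numbers $0\le\theta<\frac12$ and $1\le a\le m\le b\le M$. With a triple we associate
\begin{equation}
\label{def:Q}
c:=\pi\tan\pi\theta,\qquad Q(z):=\left(\frac{z-a}{z-m}\right)^{\frac12+\theta}\left(\frac{z-b}{z-M}\right)^{\frac12-\theta},
\end{equation}
using principal branches, and the measure
\begin{equation}
\label{def:nu}
d\nu(t):=Q(1)\,d\delta_1(t)+\frac{\cos\pi\theta}{\pi}\,\frac{|Q(t)|}{t-1}\,\mathbf 1_{(a,m)\cup(b,M)}(t)\,dt .
\end{equation}

\begin{lemma}
\label{lem:family}
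The measure $\nu$ is a probability measure. If $1/h$ has distribution $\nu$, then:
\begin{enumerate}
\item[(i)] $\E h=Q(0)=(a/m)^{\frac12+\theta}(b/M)^{\frac12-\theta}$, and $U'(\mu)=\int\frac{d\nu(t)}{\mu-t}=\frac{Q(\mu)}{\mu-1}$ outside the support of $\nu$.
\item[(ii)] $D_c$ increases on $(1,a]$ and is constant on $[a,m]$, while $D_{-c}$ increases on $[m,b]$ and is constant on $[b,M]$.
\item[(iii)] For fixed $\theta$, the numbers $D_c(m)$ and $D_{-c}(M)$ are finite and continuous in $(a,b)$.
\end{enumerate}
\end{lemma}

A triple is \emph{admissible} if
\begin{equation}
\label{def:adm}
J_+:=D_c(m)=\int\ln\rho_c(m/t)\,d\nu(t)\le0,\qquad J_-:=D_{-c}(M)=\int\ln\rho_{-c}(M/t)\,d\nu(t)\le0 .
\end{equation}
Note that $D_{\pm c}\le0$ on $(0,1]$ and $D_{-c}\le D_c$. Hence, by Lemma~\ref{lem:family}~(ii), the distribution of an admissible triple satisfies
\begin{equation}
\label{cond:weak}
D_c\le0\ \text{ on }(0,m],\qquad D_{-c}\le0\ \text{ on }(0,M].
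\end{equation}

\section{A lower bound for the deterministic equation}
\label{sec:det}

We first check that varying the control in a predetermined way does not improve \eqref{def:Psi}. As in \cite[Theorem~1]{BR}, the control is kept away from $1$.

\begin{proposition}
\label{prop:det}
Let $\alpha_n\in[0,\beta^*]$, $\beta^*<1$, be a non-random sequence with $\liminf_{n\to\infty}\frac1n\sum_{i<n}\alpha_i<\Psi$. Then there are $f$ satisfying Assumption~\ref{as:L} and $x_0>0$ such that the solution of \eqref{eq:PBC} does not tend to $K$.
\end{proposition}

\section{Global stability of the whole class induced by noise}
\label{sec:noise}

\subsection{A criterion for universal control}

\begin{theorem}
\label{thm:crit}
A control satisfying Assumption~\ref{as:noise} is universal if and only if there is $c\ge0$ such that
\begin{equation}
\label{cond:strict}
D_c<0\ \text{ on }(0,m],\qquad D_{-c}<0\ \text{ on }(0,M].
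\end{equation}
\end{theorem}

The number $c$ is a price that is paid for a jump to the steep side of $K$ and refunded on the way back. For $L^-=L^+$ one can take $c=0$, and sufficiency is then a variant of the argument in \cite{AP}.

\subsection{The least average control}

An admissible triple is called \emph{extremal} if $a>1$, if $J_+=0$ whenever $a<m$, and if $J_-=0$ whenever $b<M$.

\begin{lemma}
\label{lem:exist}
For each $\theta\in[0,\frac12)$ there is an extremal triple $(\theta,a,b)$.
\end{lemma}

\begin{lemma}
\label{lem:dual}
Let $c$ and $Q$ correspond to an extremal triple. Then every random variable $h\in[0,1]$ satisfying \eqref{cond:weak} with this $c$ has $\E h\le Q(0)$. If the inequalities in \eqref{cond:weak} are strict almost everywhere, then $\E h<Q(0)$.
\end{lemma}

These lemmas and Theorem~\ref{thm:crit} lead to the main result.

\begin{theorem}
\label{thm:main}
Let $L^-\ge L^+>1$, and define $\alpha_*=\alpha_*(L^-,L^+)$ by
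\begin{equation}
\label{def:alpha*}
1-\alpha_*:=\sup\left\{\left(\frac am\right)^{\frac12+\theta}\left(\frac bM\right)^{\frac12-\theta}:\ (\theta,a,b)\text{ is admissible}\right\}.
\end{equation}
\begin{enumerate}
\item[(i)] Every universal control has $\E\alpha_n>\alpha_*$.
\item[(ii)] For each $\alpha\in(\alpha_*,1)$ there is a universal control with $\E\alpha_n=\alpha$ and with values in a compact subset of $(0,1)$.
\item[(iii)] $\alpha_*<\Psi$.
\end{enumerate}
\end{theorem}

If the control may come arbitrarily close to $1$, the Lipschitz conditions are needed only near $K$. The passage from local to global stability follows the idea of \cite[Theorem 3]{BR}.

\begin{corollary}
\label{cor:local}
For each $\alpha\in(\alpha_*,1)$ there is a control satisfying Assumption~\ref{as:noise}, with $\E\alpha_n=\alpha$, that has the following property. If $f$ satisfies Assumption~\ref{as:f} and the two inequalities in \eqref{cond:L} hold in some left and right neighbourhoods of $K$, respectively, then $x_n\to K$ a.s.\ for each $x_0>0$.
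\end{corollary}

\section{Determining the size of the least control}
\label{sec:size}

Let $\chi(u):=\ln(u-1)-\frac{u}{u-1}$ for $u>1$, and $\chi(1):=-\infty$. This function is increasing.

\begin{lemma}
\label{lem:bounds}
Every admissible triple satisfies $\chi(a)\le-c$ and $\chi(b/m)\le c$. Consequently,
\begin{equation}
\label{est:ab}
a\le2+e^{1-c}<5,\qquad b/m\le2+e^{1+c},\qquad a^{\frac12+\theta}(b/m)^{\frac12-\theta}<10 .
\end{equation}
\end{lemma}

For equal constants, the integrals in \eqref{def:adm} are elementary.

\begin{proposition}
\label{prop:equal}
For $L>1$ we have $\alpha_*(L,L)=1-\tanh r$, where $(r,s)$ is the unique positive solution of
\begin{equation}
\label{eq:rs}
r\coth r=s\tanh s,\qquad \cosh s=\sqrt L\,\sinh r .
\end{equation}
As $L\to\infty$, $\sqrt L\,\bigl(1-\alpha_*(L,L)\bigr)\to\cosh s_0=1.810\ldots$, where $s_0\tanh s_0=1$.
\end{proposition}

\begin{theorem}
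\label{thm:size}
Let $L^-\ge L^+>1$, $m=L^++1$ and $M=L^-+1$.
\begin{enumerate}
\item[(i)] Estimate \eqref{est:order} holds.
\item[(ii)] There is an absolute constant $\kappa>0$ such that $\alpha_*(L^-,L^+)=\alpha_*(L^-,L^-)$ whenever $L^-\le\kappa(L^+)^2$.
\item[(iii)] If $L^-/(L^+)^2\to\infty$, with $L^+$ bounded or not, then
\[
1-\alpha_*\sim\frac1m\exp\left(\frac{\ln m}{\ln(M/m)}\right).
\]
\end{enumerate}
\end{theorem}

Relation \eqref{est:gain} follows from Proposition~\ref{prop:equal} and Parts (ii) and (iii). The constant $\kappa$ given by the proof is extremely small, and we have not tried to optimize it.

The unbounded gain in \eqref{est:gain} requires non-symmetric noise. For universal controls, this answers the question about non-symmetric distributions raised in \cite[Section 7]{BR}.

\begin{corollary}
\label{cor:sym}
If a universal control is symmetrically distributed about its mean $\alpha$, then
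\[
1-\alpha\le\max\{10/m,\,200/M\}\le200\,(1-\Psi).
\]
\end{corollary}

\section{Examples}
\label{sec:ex}

\begin{example}
For $L^-=L^+=L$, equations \eqref{def:Psi} and \eqref{eq:rs} give the following rounded values.
\[
\begin{array}{c|ccc}
L & 2.5 & 10 & 100\\ \hline
\Psi & 0.429 & 0.818 & 0.980\\
\alpha_* & 0.144 & 0.473 & 0.821
\end{array}
\]
The Ricker maps $f(x)=xe^{r(1-x)}$, $0<r\le3.5$, satisfy \eqref{cond:L} near $K=1$ with any $L>2.5$. Rescaling $h$ in \eqref{cond:strict} shows that $\alpha_*(L,L)$ is continuous in $L$. By Corollary~\ref{cor:local}, a single noisy control with average $0.15$ globally stabilizes each of these maps a.s. For $r=3.5$, constant control needs $\alpha\ge3/7$, and the Bernoulli noise in \cite[Example 1]{BR} has average control $0.368$.
\end{example}

\begin{example}
Let $L^+=9$ and $L^-=999$. Then $\Psi=0.899$, while the best noise that ignores $L^+$ needs $\alpha_*(999,999)\approx0.943$. The triple $(\frac13,1,M)$ is admissible by \eqref{cond:beta} below, since $\pi\sqrt3>\ln100+\frac16\ln10$. Hence $\alpha_*\le1-10^{-5/6}<0.854$. For this triple, $(1/h-1)/9$ has the Beta distribution with parameters $\frac56$ and $\frac16$.
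\end{example}

\section{Conclusions and Discussion}
\label{sec:disc}

For the class of maps with constants $L^\pm$, the room for improvement in \eqref{def:Psi} is as follows.
\begin{enumerate}
\item Non-random control bounded away from $1$ gains nothing on average (Proposition~\ref{prop:det}).
\item Symmetric i.i.d.\ noise increases $1-\alpha$ by at most a bounded factor (Corollary~\ref{cor:sym}).
\item General i.i.d.\ noise lowers the threshold exactly to $\alpha_*$ (Theorem~\ref{thm:main}). The gain $(1-\alpha_*)/(1-\Psi)$ tends to infinity if and only if $L^-/(L^+)^2\to0$ (Theorem~\ref{thm:size}).
\end{enumerate}
Two questions remain open.
\begin{itemize}
\item For which pairs $(L^-,L^+)$ exactly is the supremum in \eqref{def:alpha*} attained at $\theta=0$?
\item When $L^-\ne L^+$, the order in which the controls are applied matters. Can a stationary correlated control with average below $\alpha_*$ stabilize the whole class?
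\end{itemize}

\section{Appendix}

We use the following form of Cauchy's formula for explicit products of powers. Suppose that $\Xi$ is analytic outside finitely many real poles and segments, is real on the rest of the real axis, and vanishes at infinity. Suppose also that it has smooth boundary values inside the segments and at most integrable power singularities at their ends. Then
\begin{equation}
\label{eq:Cauchy}
\Xi(z)=(\text{sum of the principal parts at the poles})+\frac1\pi\int\frac{\operatorname{Im}\Xi(t+i0)}{t-z}\,dt .
\end{equation}
Inside a segment, the same expression with the principal value of the integral equals $\operatorname{Re}\Xi(z+i0)$.

\subsection{Proof of Lemma~\ref{lem:family}}

On the upper side of its cut, each fraction in \eqref{def:Q} has argument $-\pi$. Therefore
\begin{equation}
\label{eq:Qbdry}
Q(t+i0)=|Q(t)|\,(\mp\sin\pi\theta-i\cos\pi\theta),
\end{equation}
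with the upper sign on $(a,m)$ and the lower sign on $(b,M)$. Formula \eqref{eq:Cauchy} gives
\[
\frac{Q(z)}{z-1}=\int\frac{d\nu(t)}{z-t}.
\]
Letting $z\to\infty$ shows that $\nu$ has mass one, and $z=0$ gives $\E h=Q(0)$. Differentiating $U(\mu)=\int\ln|1-\mu/t|\,d\nu(t)$ completes the proof of (i).

The density in \eqref{def:nu} belongs to $L^p$ for some $p>1$. So $U$ and $F$ are continuous on $(1,\infty)$, and also at $1$ if $a=1$. On $(1,a)$ and $(m,b)$, the function $F$ is constant and $U'>0$. On $(a,m)$ and $(b,M)$, relation \eqref{eq:Qbdry} gives
\[
U'(\mu)=\mp\sin\pi\theta\,\frac{|Q(\mu)|}{\mu-1}=\mp cF'(\mu).
\]
This proves (ii).

The mass $Q(1)$ is continuous in $(a,b)$. Uniformly in $(a,b)$, the density is at most a constant times $(t-1)^{\theta-\frac12}|t-m|^{-\frac12-\theta}(M-t)^{\theta-\frac12}$, where the last factor is omitted if $m=M$. The integrands in \eqref{def:adm} have only logarithmic singularities, so (iii) follows by dominated convergence.

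\subsection{Proof of Proposition~\ref{prop:det}}

There is $\hat h>\frac1m+\frac1M$ such that the set $E:=\{n:h_n\ge\hat h\}$ has upper density $d>0$. Both $\hat hm-1$ and $\hat hM-1$ are positive, and their product exceeds $1$. Choose $\eta\in(0,\frac14)$ so small that $\hat h(m-\eta)>1$ and
\[
\omega:=\frac d2\ln\left[\bigl(\hat h(m-\eta)-1\bigr)\bigl(\hat h(M-\eta)-1\bigr)\right]+\ln(1-2\eta)>0 .
\]
Put $K=1$, $\delta=\frac1{2M}$ and $\tau=\frac{(1-\beta^*)\eta}{3M}$. Let $N=m$ to the right of $1$ and $N=M$ to the left. For $0<|x-1|\le\delta$, set
\[
\mu(x)=\eta+(N-\eta)\sin^2\left(\frac\pi\tau\ln|x-1|\right),\qquad f(x)=x-\mu(x)(x-1).
\]
Let $f(1)=1$ and $f(0)=0$, and let $f$ be linear on $[0,1-\delta]$ and constant on $[1+\delta,\infty)$. Then Assumption~\ref{as:L} holds.

We measure the length of a closed interval in $\{0<|x-1|\le\delta\}$ in the coordinate $\ln|x-1|$. An interval of length $2\tau$ contains a \emph{slow} subinterval, which $\mu$ maps onto $[\eta,2\eta]$, and a \emph{fast} one, which $\mu$ maps onto $[N-\eta,N]$. Both can be taken closed and of length at most $\tau$.

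Start from any interval $Y_0$ of length $2\tau$. Given $Y_n$, choose $X_n\subset Y_n$ fast if $n\in E$ and $Y_n\subset[1-\delta/M,1+\delta/M]$, and slow otherwise. The factor $1-h_n\mu(x)$ lies in $[-M,0)$ on a fast $X_n$, and in $[1-2\eta,1]$ on a slow one. In both cases the logarithm of its modulus varies over $X_n$ by at least $h_n\eta/M\ge3\tau$. So the image of $X_n$ under the $n$th step of \eqref{eq:PBC} lies in $\{0<|x-1|\le\delta\}$ and contains an interval $Y_{n+1}$ of length $2\tau$.

By compactness, there is a solution with $x_n\in X_n$ for all $n$. Suppose that $x_n\to1$. Then, for large $n$, the interval $X_n$ is fast exactly when $n\in E$. Fast steps change the side of $1$ and slow steps do not. Hence $\limsup\frac1n\ln|x_n-1|\ge\omega>0$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:crit}}

Both universality and \eqref{cond:strict} fail if $h=0$ a.s., so we assume $\PP\{h>0\}>0$. Then $D_c<0$ on $(0,1]$ for all $c$.

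\emph{Sufficiency.} For $p>0$, the functions $g^\pm_p(\mu):=\E\,\rho_{\pm c}(h\mu)^p$ are continuous, and they are less than $1$ on $(0,1]$. As $p\downarrow0$, the quotient $(g_p^\pm-1)/p$ decreases to $D_{\pm c}$. Thus the open sets $\{g_p^+<1\}$ increase and cover $[1,m]$, and the sets $\{g_p^-<1\}$ increase and cover $[1,M]$. By compactness, we can fix $p$ with $g_p^+<1$ on $(0,m]$ and $g_p^-<1$ on $(0,M]$.

Let $W(x):=x-K$ for $x\ge K$, and $W(x):=e^c(K-x)$ for $x<K$. By \eqref{eq:mu},
\[
W(x_{n+1})=\rho_{\pm c}\bigl(h_n\mu(x_n)\bigr)W(x_n),
\]
where $\pm$ is the sign of $x_n-K$. If $x_0\le f_{\max}$, then $I(x_0)\subset(0,f_{\max}]$, and so
\begin{equation}
\label{eq:super}
\E\left[W(x_{n+1})^p\mid h_0,\dots,h_{n-1}\right]=W(x_n)^p-\varphi(x_n).
\end{equation}
Here $\varphi(K)=0$, and $\varphi(x)=\bigl(1-g^\pm_p(\mu(x))\bigr)W(x)^p$ is positive and continuous on $I(x_0)\setminus\{K\}$. Summation gives $\E\sum_n\varphi(x_n)\le W(x_0)^p$. Hence $\varphi(x_n)\to0$, and $x_n\to K$ a.s.

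If $x_0>f_{\max}$, the solution either enters $(0,f_{\max}]$, where the previous case applies, or decreases to a limit $x^*\ge K$. In the latter case $h_n(f(x_n)-x_n)\to0$. Since $\limsup h_n>0$ a.s., we get $x^*=K$.

\emph{Necessity.} Consider the sets
\[
A_+:=\{c\in\mathbb R:D_c<0\text{ on }[1,m]\},\qquad A_-:=\{c\in\mathbb R:D_{-c}<0\text{ on }[1,M]\}.
\]
By Fatou's lemma, $D_c$ is upper semicontinuous in $\mu$, so it attains its maximum on a segment. Also $D_{c'}\le D_c+|c'-c|$. Hence $A_\pm$ are open. They are nonempty, as $\mp\ln M\in A_\pm$. If $A_-$ contains a negative number, then $D_0<0$ on $(0,M]$, and \eqref{cond:strict} holds with $c=0$.

Suppose that \eqref{cond:strict} fails for all $c\ge0$. Then $A_+\cap A_-=\emptyset$. Since $\mathbb R$ is connected, some real $c$ belongs to neither set. So there are $u\in(1,m]$ and $v\in(1,M]$ with
\begin{equation}
\label{eq:uv}
U(u)+cF(u)\ge0,\qquad U(v)-cF(v)\ge0 .
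\end{equation}
In particular, $U(u)$ and $U(v)$ are finite. Also $F(u),F(v)>0$, because $F(\mu)=0$ implies $U(\mu)<0$.

Put $K=1$ and $\delta=\frac1{2M}$. Let $f$ be the continuous map with $\mu(x)=v$ on $[1-\delta/M,1)$ and $\mu(x)=u$ on $(1,1+\delta]$ that vanishes at $0$, is linear on $[0,1-\delta/M]$, and is constant on $[1+\delta,\infty)$. It satisfies Assumption~\ref{as:L}, and $f_{\max}<1+\delta$. Almost surely $h_nu\ne1$ and $h_nv\ne1$, so each step of \eqref{eq:PBC} is a finite-to-one map of $(0,f_{\max}]$ into itself. By Fubini's theorem, there is $x_0\in(0,f_{\max}]$ such that, a.s., $x_n\ne1$ for all $n$.

If $x_n\to1$, then from some moment on $y_n=x_n-1$ solves
\[
y_{n+1}=(1-h_nu)y_n\ \text{ if }y_n>0,\qquad y_{n+1}=(1-h_nv)y_n\ \text{ if }y_n<0 .
\]
Start this equation at any fixed moment from any nonzero value. The solution changes sign infinitely often a.s. The increments of $\ln|y_n|$ between successive entries into $(0,\infty)$ are i.i.d.\ and integrable. By Wald's identity and \eqref{eq:uv}, their mean is
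\[
\frac{U(u)}{F(u)}+\frac{U(v)}{F(v)}\ge-c+c=0 .
\]
A random walk with nonnegative mean tends to $-\infty$ with probability zero, by the Law of Large Numbers and the Chung--Fuchs theorem \cite{CF}. Taking the union over the starting moments gives $\PP\{x_n\to1\}=0$. So the control is not universal.

\begin{remark}
\label{rem:unstable}
The map just constructed can be taken to have a repelling equilibrium. Indeed, if $\PP\{0<h<1\}>0$, then \eqref{eq:uv} forces $e^c(u-1)>1$ and $e^{-c}(v-1)>1$, so $(u-1)(v-1)>1$. Otherwise \eqref{eq:uv} holds with $c=0$, $u=m$ and $v=M$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:exist}}

Let $\Pi$ be the nearest-point projection onto the rectangle $[1,m]\times[m,M]$. By Lemma~\ref{lem:family}~(iii) and Brouwer's theorem, the map $(a,b)\mapsto\Pi(a-J_+,\,b-J_-)$ has a fixed point. At this point
\[
a>1\Rightarrow J_+\le0,\qquad a<m\Rightarrow J_+\ge0,\qquad b>m\Rightarrow J_-\le0,\qquad b<M\Rightarrow J_-\ge0 .
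\]
If $a=1$, Lemma~\ref{lem:family}~(ii) gives $J_+=D_c(1)<0$, contrary to the second implication. Thus $a>1$ and $J_+\le0$. If $b=m$, then
\begin{equation}
\label{eq:touch}
J_-=D_{-c}(m)=J_+-2cF(m)\le0 .
\end{equation}
So $J_-\le0$ in all cases, and the triple is extremal.

\subsection{Proof of Lemma~\ref{lem:dual}}

Call the nondegenerate intervals among $[a,m]$ and $[b,M]$ \emph{bands}. Attach the exponent $\theta$ to $[a,m]$ and $-\theta$ to $[b,M]$. There is at least one band, since otherwise $\nu=\delta_1$ and $J_+=\ln(m-1)+c>0$. If two bands touch, then $J_+=J_-=0$ and $F(m)>0$, so \eqref{eq:touch} gives $\theta=0$. In this case we merge them into one band.

We obtain $k\in\{1,2\}$ disjoint bands $[l_j,r_j]\subset(1,\infty)$, numbered from left to right, with exponents $\theta_j$. Put $c_j:=\pi\tan\pi\theta_j$. For the extremal distribution, $D_{c_j}=0$ on the $j$th band. For any distribution satisfying \eqref{cond:weak}, $D_{c_j}\le0$ there.

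\emph{Step 1: the dual measure.} Set $r_0:=1$ and
\[
R(z):=\frac1{z^2}\prod_{j=1}^k\frac1{z-r_j}\left(\frac{z-r_j}{z-l_j}\right)^{\frac12+\theta_j}.
\]
On each gap $(r_{j-1},l_j)$, the function $R$ is real, integrable and of constant sign. There is a nonzero real polynomial $P$ of degree at most $k$ that satisfies the $k$ linear conditions
\begin{equation}
\label{eq:gaps}
\int_{r_{j-1}}^{l_j}P(t)R(t)\,dt=0,\qquad j=1,\dots,k .
\end{equation}
It must have a zero $z_j$ in each gap, so we may take $P(z)=\prod_j(z-z_j)$. Define
\[
\Theta(z):=-\gamma P(z)R(z)=-\frac\gamma{z^2}\prod_{j=1}^k\frac{z-z_j}{z-r_j}\left(\frac{z-r_j}{z-l_j}\right)^{\frac12+\theta_j},
\]
where $\gamma>0$ is chosen so that $z^2\Theta(z)\to-1$ as $z\to0$.

On the real axis, the $j$th factor of the product is positive outside $[z_j,r_j]$ and negative on $(z_j,l_j)$. On the upper side of the $j$th band, it is a negative multiple of $e^{i\pi(1/2+\theta_j)}$. Hence
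\begin{equation}
\label{eq:signs}
\Theta<0\text{ on }(r_{j-1},z_j),\qquad\Theta>0\text{ on }(z_j,l_j),\qquad\Theta<0\text{ on }(r_k,\infty),
\end{equation}
and $\Theta(t+i0)=|\Theta(t)|(-\sin\pi\theta_j+i\cos\pi\theta_j)$ on $(l_j,r_j)$.

Let $\sigma(t):=\frac1\pi\operatorname{Im}\Theta(t+i0)$ inside the bands, and $\sigma:=0$ elsewhere. This function is integrable, and
\begin{equation}
\label{eq:sigma}
\sigma(t)>0,\qquad\operatorname{Re}\Theta(t+i0)=-c_j\sigma(t),\qquad t\in(l_j,r_j).
\end{equation}
By \eqref{eq:Cauchy}, for some constant $S$,
\[
\Theta(z)=-\frac1{z^2}+\frac Sz+\int\frac{\sigma(\mu)\,d\mu}{\mu-z}.
\]
Since $\Theta(z)=O(z^{-2})$ at infinity, $S=\int\sigma(\mu)\,d\mu$.

\emph{Step 2: comparison.} For $t\in[1,\infty)$, define
\begin{align*}
T(t)&:=\frac1t-\sum_j\int_{l_j}^{r_j}\ln\rho_{c_j}(\mu/t)\,\sigma(\mu)\,d\mu\\
&=\frac1t+S\ln t-\int\ln|t-\mu|\,\sigma(\mu)\,d\mu-\sum_jc_j\int_{l_j}^{r_j}\mathbf 1_{\{\mu>t\}}\,\sigma(\mu)\,d\mu .
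\end{align*}
As $\sigma\in L^p$ for some $p>1$, the function $T$ is continuous on $[1,\infty]$, with $T(\infty)=0$. Outside the bands, $T'=\Theta$. Inside the $j$th band, \eqref{eq:sigma} gives
\[
T'(t)=\operatorname{Re}\Theta(t+i0)+c_j\sigma(t)=0 .
\]
Together with \eqref{eq:gaps}, this shows that $T=T(1)$ on all bands. By \eqref{eq:signs}, $T$ first decreases and then increases on each gap, and it decreases on $(r_k,\infty)$. Thus $T\le T(1)$ on $[1,\infty]$, with equality on the support of $\nu$.

Let $h\in[0,1]$ be any random variable. The functions $\ln\rho_{c_j}(h\mu)$ are bounded above on the bands, so Fubini's theorem gives
\[
\E h=\E\,T(1/h)+\sum_j\int_{l_j}^{r_j}D_{c_j}(\mu)\,\sigma(\mu)\,d\mu .
\]
For the extremal distribution, this reads $Q(0)=T(1)$. For a distribution satisfying \eqref{cond:weak}, it gives $\E h\le T(1)$. The inequality is strict if $D_{c_j}<0$ almost everywhere on the bands.

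\subsection{Proof of Theorem~\ref{thm:main}}

(i) A universal control satisfies \eqref{cond:strict} with some $c\ge0$. Write $c=\pi\tan\pi\theta$ and take an extremal triple with this $\theta$. By Lemma~\ref{lem:dual}, $\E h<Q(0)\le1-\alpha_*$.

(ii) Take an admissible triple with $Q(0)>1-\alpha$, and let $1/h$ have distribution \eqref{def:nu}. Put $\zeta:=\frac1{2M}$. For $\gamma,\eta\in(0,1)$, use an independent coin to set $\tilde h=\gamma h$ with probability $1-\eta$, and $\tilde h=\gamma\zeta$ with probability $\eta$. By \eqref{cond:weak},
\[
\E\ln\rho_{\pm c}(\tilde h\mu)=(1-\eta)D_{\pm c}(\gamma\mu)+\eta\,\E\ln(1-\gamma\zeta\mu)<0
\]
on $(0,m]$ and $(0,M]$, respectively. By Theorem~\ref{thm:crit}, the control distributed as $1-\tilde h$ is universal. Choosing first $\eta$ small and then $\gamma$, we achieve $\E\tilde h=1-\alpha$. Finally, $\gamma/(2M)\le\tilde h\le\gamma$.

(iii) The constant $h=\frac1m+\frac1M<1$ satisfies $hm-1=m/M$ and $hM-1=M/m$. So \eqref{cond:weak} holds with $c=\ln(M/m)$, strictly except at the right endpoints. Lemmas~\ref{lem:exist} and~\ref{lem:dual} give $1-\Psi<1-\alpha_*$.

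\subsection{Proof of Corollary~\ref{cor:local}}

Repeat the construction in Theorem~\ref{thm:main}~(ii) with $\zeta$ uniformly distributed on $(0,\frac1{2M})$. Condition \eqref{cond:strict} still holds. Suppose that the inequalities in \eqref{cond:L} hold for $|x-K|\le\delta<K$. Then \eqref{eq:super} is valid until the solution leaves this neighbourhood. Since $W(x)\ge|x-K|$, the maximal inequality for nonnegative supermartingales bounds the probability of ever leaving by $(W(x_0)/\delta)^p$. On the event that the solution never leaves, it tends to $K$ a.s., as before. So there is $\delta'\in(0,\delta)$ such that the probability of convergence is at least $\frac12$ when $|x_0-K|\le\delta'$.

Now fix any $x_0>0$. Choose $\eta>0$ with $2\eta\max_{I(x_0)}|f(x)-x|<\delta'$ and $\PP\{h_n\in[\eta,2\eta]\}>0$. While $h_n\in[\eta,2\eta]$ and $|x_n-K|>\delta'$, the solution moves towards $K$ by steps that are shorter than $\delta'$ and bounded away from zero. It therefore reaches $[K-\delta',K+\delta']$ after a bounded number of such steps.

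Thus the probability of convergence is bounded below by a positive constant, uniformly over starting points in $I(x_0)$. By the Markov property, the same bound holds for $\PP\{\lim_kx_k=K\mid h_0,\dots,h_{n-1}\}$ for every $n$. L\'evy's zero-one law gives convergence a.s.

\subsection{Proof of Lemma~\ref{lem:bounds}}

The first two inequalities are trivial when $a=1$ and $b=m$, respectively. Otherwise, let $z=a$ or $z=b$ be the right end of the gap $(1,a)$ or $(m,b)$. On this gap $\int\frac{d\nu(t)}{\mu-t}>0$, by Lemma~\ref{lem:family}~(i). Letting $\mu\uparrow z$, we get
\[
\int_{t>z}\frac{d\nu(t)}{t-z}\le\int_{t<z}\frac{d\nu(t)}{z-t}.
\]
Since $\ln(1-z/t)\ge-z/(t-z)$ for $t>z$, it follows that
\[
U(z)\ge\int_{t<z}\left[\ln\left(\frac zt-1\right)-\frac z{z-t}\right]d\nu(t)=\int_{t<z}\chi(z/t)\,d\nu(t).
\]
Hence $U(a)\ge F(a)\chi(a)$ and $U(b)\ge F(b)\chi(b/m)$. Admissibility and Lemma~\ref{lem:family}~(ii) give $U(a)\le-cF(a)$ and $U(b)\le cF(b)$. As $F(z)>0$, the first two inequalities follow.

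For $w=u-1>0$ we have $e^{\chi(u)+1}=we^{-1/w}\ge w-1$, that is, $u\le2+e^{1+\chi(u)}$. This gives the bounds for $a$ and $b/m$. Finally, put $\eps=\frac12-\theta$, so that $c=\pi\cot\pi\eps\le1/\eps$. Since $2+e^{1-c}\le e+2e^{-c}$,
\[
a^{1-\eps}(b/m)^\eps\le(2+e^{1-c})^{1-\eps}\,e^{c\eps}(e+2e^{-c})^\eps\le e^{c\eps}(e+2e^{-c})\le e^2+2<10 .
\]

\subsection{Proof of Proposition~\ref{prop:equal}}

If $m=M$, then \eqref{cond:weak} with any $c\ge0$ implies \eqref{cond:weak} with $c=0$. By Lemma~\ref{lem:dual}, $1-\alpha_*=\sqrt{a/M}$ for every extremal triple $(0,a,M)$. These triples correspond to the values $a\in(1,M)$ for which $U(a)=0$. Such a value exists by Lemma~\ref{lem:exist}, and it is unique because $a=M(1-\alpha_*)^2$.

For $a\in(1,M)$, put $H:=Q(0)=\sqrt{a/M}$ and $p:=Q(1)=\sqrt{(a-1)/(M-1)}<H$. The substitution $u=Q(z)=\sqrt{(a-z)/(M-z)}$ gives $z-1=(M-1)(p^2-u^2)/(1-u^2)$. Therefore
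\[
U(a)=\mathrm{p.v.}\!\int_0^a\frac{Q(z)}{z-1}\,dz=\mathrm{p.v.}\!\int_0^H\left(\frac{2p^2}{p^2-u^2}-\frac2{1-u^2}\right)du=p\ln\frac{H+p}{H-p}-\ln\frac{1+H}{1-H}.
\]
Write $H=\tanh r$ and $p/H=\tanh s$. Then $\sinh^2r=a/(M-a)$ and $\cosh^2s=L\,a/(M-a)$. So the values $a\in(1,M)$ correspond bijectively to the positive solutions of the second equation in \eqref{eq:rs}. Since $U(a)=2(s\tanh s\tanh r-r)$, the condition $U(a)=0$ is the first equation.

As $L\to\infty$, the bound $a<5$ gives $r\to0$. Hence $s\to s_0$ and $\sqrt L\tanh r\to\cosh s_0$.

\subsection{Proof of Theorem~\ref{thm:size}}

Write $\eps:=\frac12-\theta$ and $B:=b/m$. Then
\begin{equation}
\label{eq:Q0}
Q(0)=a^{1-\eps}B^\eps\left(\frac1m\right)^{1-2\eps}\left(\frac1{\sqrt M}\right)^{2\eps}=\frac{a^{1-\eps}B^\eps}{\sqrt M}\left(\frac M{m^2}\right)^\theta .
\end{equation}

(i) The upper bound follows from \eqref{eq:Q0} and \eqref{est:ab}. By Theorem~\ref{thm:main}~(iii), $1-\alpha_*>1/m$. The triple $(0,1,m)$, which gives the arcsine distribution on $[1,M]$, has $J_+=J_-=U(1)<0$. Hence $1-\alpha_*\ge M^{-1/2}$.

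(ii) Since $M\le2L^-$, it is enough to treat the case $M\le10^{-50}m^2$. Then $m\ge10^{50}$. Put $H_0:=1-\alpha_*(L^-,L^-)\ge M^{-1/2}$. A control that is universal for $(L^-,L^-)$ is universal for $(L^-,L^+)$, so $1-\alpha_*\ge H_0$.

By Lemmas~\ref{lem:exist} and~\ref{lem:dual}, it remains to show that $Q(0)\le H_0$ for every extremal triple. If $\theta\ge\frac1{50}$, then \eqref{eq:Q0} and \eqref{est:ab} give $Q(0)\le M^{-1/2}$. So let $\theta<\frac1{50}$.

\emph{Step 1: $\sqrt{a/M}\le H_0$.} Let $Q_0$ and $U_0$ correspond to the triple $(0,a,M)$ for the constants $(L^-,L^-)$. It suffices to show that this triple is admissible, that is, $U_0(a)\le0$. For $a\le2$ this holds because $|1-ha|\le1$.

Let $2<a<5$ and $v=v(z):=(a-z)/(a-1)$. On $(0,a)$, the ratio $Q/(Q_0v^\theta)$ is a positive multiple of
\[
\left(\frac{b-z}{m-z}\right)^\eps\left(\frac{M-z}{m-z}\right)^\theta(m-z)^{-\theta},
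\]
which is nondecreasing. Comparing this ratio with its value at $z=1$, we obtain
\[
-c\ge\frac{U(a)}{Q(1)}=\mathrm{p.v.}\!\int_0^a\frac{Q(z)}{Q(1)}\,\frac{dz}{z-1}\ge\mathrm{p.v.}\!\int_0^a\frac{Q_0(z)}{Q_0(1)}\,\frac{v^\theta\,dz}{z-1}=\frac{U_0(a)}{Q_0(1)}-\int_0^a\frac{Q_0(z)}{Q_0(1)}\,\frac{v^\theta-1}{1-z}\,dz .
\]
Here $0<v<2$, $1-z=(a-1)(v-1)$ and $Q_0(z)/Q_0(1)\le\sqrt{2v}$. Also $|v^\theta-1|\le\sqrt2\,\theta|\ln v|$ and $\sqrt v\,|\ln v|\le|v-1|$. So the last integral is at most $\int_0^22\theta\,dv=4\theta\le c$, and $U_0(a)\le0$.

\emph{Step 2: $B^\eps\le e^{28\theta}$.} We may assume $b>m$. As $a<5<m$, extremality gives $U(m)=-cF(m)$. Also $U(b)\le cF(b)=cF(m)$. On $[1,m]$, the measure $\nu$ is the probability measure of the triple $(\theta,a,M)$ multiplied by $\bigl(\frac{b-t}{M-t}\bigr)^\eps\le(b/M)^\eps$. Hence
\[
U(b)-U(m)\le2cF(m)\le2c\,(b/M)^\eps .
\]
On the other hand, $(z-a)^{1-\eps}/(z-1)\ge\frac12b^{-\eps}$ on $(m,b)$. Therefore
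\[
U(b)-U(m)=\int_m^b\frac{Q(z)}{z-1}\,dz\ge\frac{(bM)^{-\eps}}2\int_m^b(z-m)^{\eps-1}(b-z)^\eps\,dz\ge\frac\pi4\,(bM)^{-\eps}(b-m)^{2\eps},
\]
because $\int_0^1w^{\eps-1}(1-w)^\eps\,dw\ge\pi/2$ for $\eps\le\frac12$. Combining the two estimates gives
\[
1-B^{-1}\le(1-B^{-1})^{2\eps}\le8\tan\pi\theta\le26\theta\le0.52 .
\]
Thus $\ln B\le B-1\le26\theta/0.48\le56\theta$, as required.

By \eqref{eq:Q0} and the two steps,
\[
Q(0)=\sqrt{a/M}\;B^\eps\left(aM/m^2\right)^\theta\le H_0\left(5e^{28}\cdot10^{-50}\right)^\theta\le H_0 .
\]

(iii) Put $\lambda:=\ln m$ and $\Lambda:=\ln(M/m)$, so that $\Lambda-\lambda\to\infty$. In \eqref{def:alpha*} we may restrict attention to triples with $mQ(0)\ge1$. By \eqref{eq:Q0},
\[
mQ(0)=a^{1-\eps}B^\eps e^{-\eps(\Lambda-\lambda)} .
\]
For these triples, \eqref{est:ab} gives $\eps\le\ln10/(\Lambda-\lambda)$, so $\eps\to0$ and $c\to\infty$ uniformly. By Lemma~\ref{lem:bounds} and $c\eps\le1$, we have $a=1+o(1)$ and $\eps\ln B\le1+o(1)$. Since $\ln B\le\Lambda$ and $\lambda<\Lambda$, we also have $\ln B-(\Lambda-\lambda)\le(\lambda/\Lambda)\ln B$. Hence $\ln(mQ(0))\le\lambda/\Lambda+o(1)$.

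For the opposite bound, consider the triple $(\theta,1,M)$. It has $Q(0)=m^{\eps-1}$ and $J_+=U(1)<0$. By Jensen's inequality,
\[
J_-=\E\ln(Mh-1)-c\le\ln(MQ(0))-c=\Lambda+\eps\lambda-c .
\]
So this triple is admissible provided that
\begin{equation}
\label{cond:beta}
c=\pi\cot\pi\eps\ge\Lambda+\eps\lambda .
\end{equation}
Choose $c=\Lambda+1$. Then $\eps\lambda\le\lambda/c<1$, so \eqref{cond:beta} holds. Moreover, $\eps\Lambda\to1$, and therefore $\ln(mQ(0))=\eps\lambda=\lambda/\Lambda+o(1)$.

\subsection{Proof of Corollary~\ref{cor:sym}}

Let $\bar h:=1-\alpha$. We may assume $\bar hm>1$. By symmetry, $0\le h\le2\bar h$. The random variable $h/(2\bar h)\in[0,1]$ has mean $\frac12$ and satisfies \eqref{cond:strict} with $2\bar hm$ and $2\bar hM$ in place of $m$ and $M$. Theorems~\ref{thm:crit}, \ref{thm:main} and~\ref{thm:size}~(i) give
\[
\frac12\le10\max\left\{(2\bar hm)^{-1},\,(2\bar hM)^{-1/2}\right\}.
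\]
Hence $\bar h\le10/m$ or $\bar h\le200/M$.

\end{document}
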